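\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=black,citecolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\cL}{\mathcal L}
\newcommand{\cE}{\mathcal E}
\newcommand{\cP}{\mathcal P}
\newcommand{\cH}{\mathcal H}
\newcommand{\cG}{\mathcal G}
\newcommand{\one}{\mathbf 1}
\newcommand{\ii}{\mathbf i}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Computational gap of the \emph{symmetric} binary perceptron for linear-length, subquadratic-space programs with random access to the patterns}
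\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\centerline{\bf Abstract}\vspace*{0.1in}

We consider the Gaussian symmetric binary perceptron (SBP) with $n$ weights, $m\sim\alpha n$ patterns and margin $\kappa$. Our algorithms are general branching programs. At each step a program fetches one pattern of its choice, computes without restriction, and keeps $S$ bits. We determine what such programs achieve with $O(m)$ steps and $S=o(n^2)$. For every $\kappa>0$ there is a density $\hat\alpha(\kappa)$, given by a scalar variational problem and lying strictly between $0$ and the satisfiability threshold, such that: (\textbf{\emph{i}}) below $\hat\alpha(\kappa)$, any fixed positive level of average constraint violation is reached with $O(m)$ steps and $O(n\log n)$ bits; and (\textbf{\emph{ii}}) above $\hat\alpha(\kappa)$, every program with $O(m)$ steps and $o(n^2)$ bits leaves an average violation bounded away from zero, except with exponentially small probability. More generally, for every nonnegative convex Lipschitz loss, the best value these programs can approach equals that of message passing with a bounded number of iterations. The lower bound assumes no stability, no fixed reading order and no hardness conjecture. The threshold concerns approximate solutions, and necessarily so: we also show that these programs cannot find exact solutions at any positive density. We make no claim about general polynomial time.

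\vspace*{0.2in}\noindent{\bf Index Terms: Symmetric binary perceptrons; Statistical-computational gaps; Branching programs; Time-space tradeoffs.}

\section{Introduction}

Binary perceptrons are among the simplest learning machines for which good weights can exist and yet appear impossible to find. The symmetric binary perceptron (SBP) is a convenient test case because its existence question is settled. Solutions exist up to the density
\begin{equation}\label{eq:ac}
\alpha_c(\kappa)=\frac{\log 2}{-\log\Pp(|\gamma|\le\kappa)},
\end{equation}
where $\gamma$ is standard normal \cite{APZ,PX,ALS1}. What remains is to understand how much of this capacity an algorithm can use.

\subsection{Existence vs computation}

Stojnic \cite{Sto} conjectured that the SBP has a statistical-computational gap (SCG), and that the polynomial-time threshold is the limit of a hierarchy of decoupled scalar problems. These come from fully lifted random duality theory (fl-RDT) once its $\mathbf c$-sequence may be ordered arbitrarily; see also \cite{Sto2}. Behind the conjecture is the belief that one decoupled problem limits all efficient algorithms, whatever their design.

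Hardness for all polynomial-time algorithms is out of reach, since it would separate P from NP. The known sharp results therefore restrict the \emph{form} of the algorithm: its output must be stable, or it must see the input through few linear measurements. Here we let the algorithm read whole patterns in any order and process them in any way, and we restrict its \emph{resources}.

\subsection{Prior work and context}

Overlap gaps rule out stable and online SBP algorithms at densities below $\alpha_c$ \cite{GKPX1,GKPX2}. Huang, Sellke and Sun \cite{HSS} found the exact limit of Lipschitz algorithms in terms of a stochastic control problem, and showed that approximate message passing (AMP) attains it. Montanari and Zhou \cite{MZ} studied related AMP algorithms on the sphere. For the asymmetric perceptron at zero margin, Zhang and Sun \cite{ZS} gave a variational formula, attained it by alternating matrix-vector products, and evaluated it as $0.7624\ldots$. The same density is the threshold for $o(n)$ adaptive matrix-vector products or $o(n^2)$ adaptive scalar linear measurements \cite{Query}. Hardness under lattice assumptions is known when the density tends to zero \cite{VV}. None of these results covers an unstable algorithm that reads the whole input at constant density.

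The standard model for simultaneous bounds on time and space is the multiway branching program of Borodin and Cook \cite{BC}. It allows adaptive, repeated access to the input variables and unrestricted computation between accesses. When the output fits in memory, as it does here, lower bounds in this model are difficult. Those known for decision problems are only slightly superlinear \cite{Ajtai,BSSV}. Memory lower bounds for learning, such as \cite{Raz,DKS}, instead treat a stream of samples that cannot be revisited at will.

\subsubsection{Contributions}

We take the $m$ patterns as the input variables of a branching program. Theorem~\ref{thm:main} gives the optimal convex loss of programs with $O(m)$ steps and $o(n^2)$ bits, and shows that AMP approaches it. Theorem~\ref{thm:gap} shows that the resulting SBP threshold is strictly below $\alpha_c(\kappa)$ for every $\kappa$. So in this model the SCG exists unconditionally and its location is exact. Theorem~\ref{thm:exact} explains why the threshold must be stated for approximate solutions.

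The main obstacle is that different stretches of a computation read overlapping sets of patterns. Given the memory states, the patterns are then far from independent. Two stretches can even use a common pattern as a secret key, so that the memory reveals nothing until the answer appears. We handle this in three steps.
\begin{itemize}
\item We measure progress by the part of the output that can be computed from the history, $o(n)$ patterns and $o(n)$ bits of advice.
\item Patterns that were read in the same stretches interact with the others only through $o(n)$ neighbors. From this we deduce that they respond to new parts of the output as fresh Gaussian vectors would.
\item A cavity estimate, uniform over all reading orders, combines these local statements into a Stein identity. The identity exhibits the Gaussian fields of an AMP algorithm inside the given program.
\end{itemize}

Recording the memory at checkpoints and grouping variables by when they are read comes from \cite{Ajtai,BSSV}. The random stopping in Lemma~\ref{lem:fresh} is the online-to-batch device of \cite{HW}. Stein's method was used with dependency neighborhoods in \cite{CS} and for cavity fields in \cite{Cha}. Reductions of first-order methods to AMP appear in \cite{CMW}. Our variational problem and matching algorithm are discrete forms of those in \cite{HSS,ZS}; the main new result is the lower bound.

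\section{SBP -- formulations, programs and thresholds}

\subsection{SBP as a feasibility and a loss minimization problem}

Let $G\in\R^{m\times n}$ have independent standard normal entries, with $m/n\to\alpha\in(0,\infty)$. Its rows are the patterns. Put $A=G/\sqrt n$. The SBP asks for $x\in\{\pm1\}^n$ with $|(Ax)_i|\le\kappa$ for all $i$. For a convex $1$-Lipschitz function $\ell:\R\to[0,\infty)$ define
\[
\cL(x)=\frac1m\sum_{i=1}^m\ell\big((Ax)_i\big).
\]
For $\ell_\kappa(z)=(|z|-\kappa)_+$ this is the average violation, which vanishes exactly at SBP solutions.

\subsection{Programs with random access}

\begin{definition}
A \emph{program} of length $T$ and space $S$ has a state in $\{0,1\}^S$, initially zero. At step $t\le T$, in state $s$, it reads the row $g$ of $G$ with index $i_t(s)$ and moves to the state $f_t(s,g)$. Its output $x\in\{\pm1\}^n$ is a function of the last state. All these maps are arbitrary Borel functions and may depend on $n$. A randomized program is a random choice of a program, independent of $G$.
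\end{definition}

Length $km$ allows $k$ reads per pattern on average. The model contains every finite-precision training procedure that stores $S$ bits and runs for $k$ epochs. It may sample with replacement, reshuffle, return to hard examples, or store some patterns and optimize over them by brute force.

\subsection{A decoupled problem and the computational gap}

\begin{definition}\label{def:scheme}
A \emph{scheme} of depth $J$ at density $\alpha$ consists of square-integrable real random variables $u_j,W_j$ and, on a second probability space, $B_j,Y_j$, for $0\le j\le J$, such that:
\begin{itemize}
\item[(S1)] The $u_j$ are pairwise orthogonal and $X=\sum_ju_j\in\{\pm1\}$. The $B_j$ are independent centered Gaussians with $\E B_j^2=\E u_j^2$.
\item[(S2)] $W_j$ is a centered Gaussian independent of $(u_0,\dots,u_j,W_0,\dots,W_{j-1})$, and $\E[XW_j]=\E W_j^2$.
\item[(S3)] The $Y_j$ are pairwise orthogonal, $Y_j$ is a function of $B_0,\dots,B_j$, and $\alpha\E Y_j^2\le\E W_j^2$.
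\end{itemize}
Its \emph{value} is $\E\ell\big(\sum_j(B_j+Y_j)\big)$. Let $\cE_\ell(\alpha)$ be the infimum of the values over all schemes of all depths.
\end{definition}

The variables $u_j,W_j$ describe one weight, and $B_j,Y_j$ describe one pattern. The two sides are coupled only through variances. The function $\cE_\ell$ is nondecreasing in $\alpha$, and we set
\[
\hat\alpha(\kappa)=\sup\{\alpha>0:\cE_{\ell_\kappa}(\alpha)=0\}.
\]

\begin{theorem}\label{thm:main}
Let $\ell:\R\to[0,\infty)$ be convex and $1$-Lipschitz, and let $\alpha,\varepsilon>0$.
\begin{itemize}
\item[(i)] For some $k$ there are randomized programs of length $km$ and space $O(n\log n)$ with $\Pp(\cL(x)\le\cE_\ell(\alpha)+\varepsilon)\to1$.
\item[(ii)] For every $k$ there is $\delta>0$ such that, for large $n$, every randomized program of length at most $km$ and space at most $\delta n^2$ satisfies
\[
\Pp\big(\cL(x)\le\cE_\ell(\alpha)-\varepsilon\big)\le e^{-\delta n}.
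\]
\end{itemize}
\end{theorem}

\begin{theorem}\label{thm:gap}
For every $\kappa>0$ one has $0<\hat\alpha(\kappa)<\alpha_c(\kappa)$.
\end{theorem}

Thus for $\hat\alpha(\kappa)<\alpha<\alpha_c(\kappa)$ exact solutions exist, but programs of linear length and space $o(n^2)$ incur average violation at least $\cE_{\ell_\kappa}(\alpha)-o(1)$. This constant is positive and does not depend on $k$. For $\alpha<\hat\alpha(\kappa)$ the violation can be made arbitrarily small by increasing $k$. It cannot be made zero with $k$ fixed.

\begin{theorem}\label{thm:exact}
Let $\ell=\ell_\kappa$. For all $\alpha,\kappa>0$ and $k$ there is $\delta>0$ such that, for large $n$, every randomized program of length at most $km$ and space at most $\delta n^2$ satisfies $\Pp(\cL(x)\le\delta)\le e^{-\delta n}$.
\end{theorem}

\section{Attacking general programs}\label{sec:lower}

This section proves Theorem~\ref{thm:main}(ii) and Theorem~\ref{thm:exact}. If either fails, then after fixing the random choices we obtain the following situation along a sequence of $n$. There are deterministic programs of length $km$ and space $S=o(n^2)$ such that
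\begin{equation}\label{eq:standing}
\Pp\big(\cL(x)\le L_*+o(1)\big)\ge e^{-o(n)}.
\end{equation}
Here $L_*=\cE_\ell(\alpha)-\varepsilon$ in the first case and $L_*=0$ in the second. We will extract a scheme from these programs.

\subsection{Preliminaries}

\paragraph{Conventions.} All limits, including those implicit in $o(\cdot)$, are taken along a fixed nonprincipal ultrafilter. For vectors of any length, $u\cdot v$ and $|v|$ are Euclidean, while $\ip uv=u\cdot v/n$ and $\|v\|^2=\ip vv$. We write $A_a,G_a$ for the rows in a set $a$, and $\#a$ for its size. Constants $c,C$ do not depend on $n$ or on the scale $r$ introduced below.

Put $C_0=3+\sqrt\alpha$. Then $\Pp(\|A\|_{\rm op}>C_0)\le e^{-n}$ for large $n$. Let $\Q$ be $\Pp$ conditioned on the event in \eqref{eq:standing} and on $\|A\|_{\rm op}\le C_0$. Then
\[
\Q\le e^{d_0}\Pp,\qquad d_0=o(n).
\]
The sign $\approx$ means that the difference tends to zero in $\Q$-probability, in the norm $\|\cdot\|$ for vectors.

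\paragraph{Rounds, epochs and the trace.} For a power of two $r$, cut the time interval $(0,km]$ into $r$ equal parts, called \emph{$r$-rounds}. Also cut the index range $(0,m]$ into $r$ equal blocks, and regard them as \emph{dummy} $r$-rounds that precede all others. We identify a round with its set of rows, which has size at most $km/r+1$.

Fix a power of two $J>k$. The non-dummy $J$-rounds are called \emph{epochs}. Let $E_j$ be the set of rows read in epoch $j$, and put $E_0=\emptyset$.

Choose a power of two $r_0\to\infty$ with $r_0\le\log n$ and $r_0S=o(n^2)$. All scales $r$ below are powers of two with $J\le r\le r_0$ and $r\to\infty$. The \emph{trace} $T_j$ lists the indices read during epochs $1,\dots,j$ and the states at the ends of the $r_0$-rounds in these epochs. The traces $T_{-1},T_0$ are empty. A trace takes at most $e^D$ values, where
\[
D=r_0S+(k+1)m\log m=o(n^2).
\]
For a possible value $\tau$, the indicator of $\{T_j=\tau\}$ is a product over the $r_0$-rounds. Each factor depends only on the rows that $\tau$ assigns to that round.

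\paragraph{Public vectors.} An \emph{advice} is an arbitrary Borel function $\omega$ of $G$ with $e^{o(n)}$ values, together with a set $I=I(\omega)$ of $o(n)$ rows. Finitely many advices can be merged into one. Any set of $o(n)$ rows can be named by an advice.

Consider the Hilbert space of sequences of $G$-measurable vectors in $\R^n$ with $\E_\Q\|v\|^2$ bounded. Its inner product is $\lim\E_\Q\ip uv$, and null sequences are identified with zero. For $j\ge0$, a vector is \emph{$j$-public} if it is a function of $(T_j,\omega,G_I)$ for some advice. Such vectors form a subspace $\cP_j$. It is closed: given a convergent sequence of public vectors, take its $p(n)$-th member with $p(n)\to\infty$ slowly. Let $\Pi_j$ be the projection onto $\cP_j$, and put $\cP_{-1}=\{0\}$. We always use public representatives of projections.

One more bit of advice lets us multiply a public vector by an arbitrary random sign. Hence
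\begin{equation}\label{eq:perp}
v\perp\cP_j,\quad p\in\cP_j\quad\Longrightarrow\quad\ip vp\approx0.
\end{equation}
Clipping coordinates preserves $\cP_j$, so we may take $\Pi_jv\in[-1,1]^n$ whenever $v\in[-1,1]^n$. The output $x$ is $J$-public. Put
\[
x_j=\Pi_jx,\qquad u_j=x_j-x_{j-1},\qquad x_{-1}=0,\qquad x_J=x.
\]
Then $u_j\in[-2,2]^n$ is $j$-public and orthogonal to $\cP_{j-1}$.

\paragraph{Neighborhoods and old vectors.} The \emph{label} of row $i$, at epoch $j$ and scale $r$, is the collection of $r$-rounds before epoch $j$ that contain $i$. Their union is the \emph{neighborhood} $N_j^r(i)$. Neighborhoods grow when $j$ increases or $r$ decreases. Also, $i'\in N_j^r(i)$ if and only if $i\in N_j^r(i')$.

For $j\ge1$, a vector $w\in\R^m$ is \emph{old at epoch $j$} if, for some advice and scale, each $w_i$ is a function of
\[
\big(T_{j-1},\ \omega,\ G_I,\ G_{N_j^r(i)},\ E_j\cap N_j^r(i)\big).
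\]
We also require its entries to lie in $n^{-1}\mathbb Z\cap[-n,n]$. A vector of bounded norm can be rounded to this grid with error $o(1)$, and we do so without further comment. No vector is old at epoch $0$.

\paragraph{Atoms.} Fix $j$, a scale and an advice. For each label, take the rows with that label and remove those in $E_j\cup I$. Call the resulting set $a$ an \emph{atom} if the label has at most $\log r$ rounds and $\#a\ge8^{-r}n$. The rows of an atom have a common neighborhood $N=N(a)$, with
\[
\#N\le\theta n,\qquad\theta=C\frac{\log r}r.
\]
There are at most $4^r$ labels. At most $(k+1)m/\log r$ rows lie in more than $\log r$ rounds. Therefore the atoms cover all but $o(n)$ of the rows outside $E_j$.

\subsection{Unread rows respond like Gaussians}

Fix an epoch $j$, a finite (possibly empty) tuple $w$ of old vectors, and a bounded Lipschitz function $F$. Write $w_i$ for the tuple of $i$-th entries, and put
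\[
\bar F(\sigma,w_i)=\E F(\sigma\gamma,w_i),\qquad\eta=4^{-r}.
\]
Take an atom $a$, a subspace $V\subset\R^n$, and vectors $u,u'\in[-2,2]^n$. Let $\tilde u,\tilde u'$ be their components orthogonal to $V$. Define vectors in $\R^a$ by
\[
b^a=A_a\tilde u,\qquad b'^a=A_a\tilde u',\qquad Y^a_i=F(b^a_i,w_i)-\bar F(\|\tilde u\|,w_i).
\]
Let $\Lambda\subset\R^a$ be spanned by $A_aV$, the vector $\one$, and the restrictions of the vectors in $w$. With $P_\Lambda$ the orthogonal projection, say that $(u,u')$ \emph{passes against $V$} if
\begin{align}
|P_\Lambda b^a|+|P_\Lambda b'^a|+|P_\Lambda Y^a|&\le\eta\sqrt{\#a},\label{eq:T1}\\
\big|\,|b^a|^2-\|\tilde u\|^2\#a\,\big|&\le\eta\,\#a,\label{eq:T2}\\
|Y^a\cdot b'^a|&\le\big(\eta+\mathrm{Lip}(F)\,|\ip{\tilde u}{u'}|\big)\,\#a.\label{eq:T3}
\end{align}

\begin{lemma}\label{lem:fresh}
Fix an advice that serves for $u_j$ and $w$. If $r\to\infty$ slowly enough, the following holds. Suppose each atom $a$ is assigned a vector $u'_a\in[-2,2]^n$ which, for each value of $\omega$, is a function of $(T_j,G_{a^c})$. Then there are subspaces $V_a$ such that:
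\begin{itemize}
\item[(a)] $V_a$ is a function of $(T_{j-1},\omega,G_{I\cup N(a)},E_j\cap N(a))$, and $\sum_a\dim V_a\le n/r^2$. If $j=0$, all $V_a$ are zero.
\item[(b)] With $\Q$-probability tending to one, $(u_j,u'_a)$ passes against $V_a$ for every atom $a$.
\item[(c)] $\max_a\|P_{V_a}u_j\|\approx0$.
\end{itemize}
The required slowness does not depend on the vectors $u'_a$.
\end{lemma}

\begin{proof}
Let the advice have $e^d$ values. Fix one value and use it in all formulas, whether or not it is the true one. Fix also a label. We work under $\Pp$, on the event that this label gives an atom $a$, and take a union bound at the end. We take $r$ no larger than the scales of the vectors in $w$.

\emph{Step 1: conditional independence.} Let
\[
\cH=\big(T_{j-1},\ E_j\cap N,\ G_{(N\cup I)\setminus a}\big).
\]
The first two entries determine $a$. Fix their values $\tau$ and $E$. The indicator of these values is a product of three factors. The first checks the rounds in the label and depends only on $G_N$. The second checks the other rounds before epoch $j$, which do not read $a$. The third checks that epoch $j$, started from the last state of $\tau$, meets $N$ exactly in $E$. This factor does not depend on $G_a$, because a run that avoids $a$ is unaffected by $G_a$.

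It follows that $G_a$ and $G_{a^c}$ are independent given $\cH$. Moreover, $T_j$ is a function of $(\tau,G_{a^c})$ on this event. So the pair $(u_j,u'_a)$ is independent of $G_a$ given $\cH$, whereas $w$ restricted to $a$ is a function of $(\cH,G_a)$.

\emph{Step 2: a true Gaussian passes.} Suppose for a moment that $G_a$ is standard Gaussian and that $V,w,u,u'$ are fixed. Given $A_aV$, the pairs $(b^a_i,b'^a_i)$ are independent centered Gaussians whose covariance is the Gram matrix of $\tilde u,\tilde u'$ for $\ip\cdot\cdot$. The $Y_i^a$ are independent, centered and bounded. Integration by parts gives $|\E Y^a_ib'^a_i|\le\mathrm{Lip}(F)|\ip{\tilde u}{u'}|$.

The norms in \eqref{eq:T1} are Lipschitz functions of standard Gaussians, with second moments at most $C\dim\Lambda$. Gaussian concentration for \eqref{eq:T1}, and Bernstein's inequality for \eqref{eq:T2} and \eqref{eq:T3}, show that
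\begin{equation}\label{eq:fail}
\Pp(\text{failure}\mid A_aV)\le e^{-h}\quad\text{whenever }\dim V\le h,\qquad h=c\,\eta^28^{-r}n.
\end{equation}
For $j=0$ the trace is empty and $G_a$ is standard Gaussian given $\cH$. Then \eqref{eq:fail} applies with $V=0$, and Steps 3 and 4 are not needed.

\emph{Step 3: construction of $V_a$.} Let $K=\lceil n^2e^{2(d+d_0)}\rceil$. Using auxiliary randomness, draw $K$ independent copies of $(u_j,u'_a)$ from its conditional law given $\cH$. Start with $V^0=0$. If the $t$-th copy passes against $V^{t-1}$, put $V^t=V^{t-1}$. Otherwise add its two vectors to $V^{t-1}$ to form $V^t$.

A pair contained in $V$ passes against $V$, so there are at most $n$ failures. Let $V_a=V^t$, with $t$ uniform in $\{0,\dots,K-1\}$. By Step 1, the true pair and the $(t+1)$-st copy have the same joint law with $(\cH,G_a,V^t)$. Hence the true pair fails against $V_a$ with probability at most $n/K$.

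\emph{Step 4: the dimension is small.} The triple $(\tau,E,w|_a)$ has at most $e^{CD}$ possible values. Fix one of them, drop the event that it occurs, and run Step 3 with these values. The copies depend only on $G_{a^c}$ and the auxiliary randomness, and $G_a$ is now an independent standard Gaussian matrix.

Let $D'$ be an integer with $2D'\le h$. Prescribe the times of the first $D'$ failures. This determines the successive subspaces without reference to $G_a$. By \eqref{eq:fail}, applied successively, all these failures occur with probability at most $e^{-hD'}$. Therefore
\[
\Pp(\text{at least $D'$ failures})\le e^{CD}K^{D'}e^{-hD'}.
\]
Take $D'=\lceil2(C+1)D/h\rceil$. For fixed $r$ we have $h=\Theta(n)$, $\log K=o(n)$ and $D'=o(n)$. So if $r$ grows slowly enough, then $\log K\le h/2$, $2D'\le h$ and $2D'4^r\le n/r^2$. The last displayed probability is then at most $e^{-D}$. Replace $V_a$ by $0$ whenever $\dim V_a>2D'$.

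\emph{Step 5: conclusion.} Sum over advice values and labels, and pass to $\Q$. The total probability of failure is at most
\[
4^re^{d+d_0}\big(n/K+e^{-D}+e^{-h}\big)\to0.
\]
Fix the auxiliary randomness by averaging. This proves (a) and (b).

For (c), let $j\ge1$, and consider an atom attaining the maximum. A new advice can name its label, the sets $N(a)$ and $E_j\cap N(a)$, and the coordinates of $P_{V_a}u_j$ in an orthonormal basis of $V_a$ up to a total error $\eta$ in $\|\cdot\|$. The coordinates take $O(r\dim V_a)=o(n)$ bits. So $P_{V_a}u_j$ is within $\eta$ of a $(j-1)$-public vector. Now \eqref{eq:perp} gives $\|P_{V_a}u_j\|^2=\ip{u_j}{P_{V_a}u_j}\approx0$.
\end{proof}

\subsection{A cavity estimate for all reading orders}

The next lemma does not involve the program. Consider any system of at most $2r$ sets of rows, each of size at most $km/r+1$. Let $N(i)$ be the union of the sets containing $i$. Call $y\in[-1,1]^m$ \emph{admissible} if each row in its support lies in at least one and at most $\log r$ of the sets. For $v\in[-1,1]^m$ and a column $\nu$, put
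\[
h_{i\nu}=\sum_{i'\in N(i)}v_{i'}A_{i'\nu},\qquad
\zeta_\nu=\sum_iy_i\Big[A_{i\nu}\big(1-e^{-\ii h_{i\nu}}\big)-\frac{\ii v_i}n\Big],
\]
where $\ii=\sqrt{-1}$.

\begin{lemma}\label{lem:cavity}
With $\Q$-probability tending to one, simultaneously for all systems, all admissible $y$ and all $v$,
\[
\frac1n\sum_{\nu=1}^n|\zeta_\nu|\le C\sqrt\theta\,\log^2r=o(1).
\]
\end{lemma}

\begin{proof}
Fix the system, $y$ and $v$, and work under $\Pp$. Drop the index $\nu$, write $\gamma_i=G_{i\nu}$, and put $\hat y=y/\sqrt n$, $\hat v=v/\sqrt n$. On the support of $y$ we have $\#N(i)\le\theta n$, so $h_i$ is Gaussian with variance at most $\theta$. The real and imaginary parts of $\zeta$ have the form $\xi+\xi'$, where $f=1-\cos$ or $f=\sin$ and
\[
\xi=\sum_i\hat y_i\big[\gamma_if(h_i)-\hat v_if'(h_i)\big],\qquad
\xi'=\sum_i\hat y_i\hat v_i\big[f'(h_i)-f'(0)\big].
\]
The triangle inequality gives $\|\xi'\|_{L^p}\le C\sqrt{\theta p}$.

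For even $p$, expand $\E\xi^p$ as a sum over indices $i_1,\dots,i_p$, and remove the factors $\gamma_{i_q}$ by Gaussian integration by parts. Each $\gamma_{i_q}$ either pairs with some $\gamma_{i_{q'}}$, forcing $i_q=i_{q'}$, or differentiates some $f(h_{i_{q'}})$. In the second case we draw an arrow $q\to q'$. It contributes a factor $\hat v_{i_q}$ and forces $i_q\in N(i_{q'})$. The terms $-\hat v_if'(h_i)$ cancel exactly the diagrams that have an arrow $q\to q$.

There are at most $2^pp^{(p-s)/2}p^s$ remaining diagrams with $s$ arrows. Regard each pair and each unpaired position as a node. Every node carries one index and a weight at most $1/n$. The arrows form a loopless graph with out-degrees at most one, so they contain a forest with at least $s/2$ edges. The sum of the weights over indices is therefore at most $C^p\theta^{s/2}$.

At least $p-s$ factors $f(h_{i_q})$ remain undifferentiated. Use $|f(h)|\le|h|$ and H\"older's inequality for $p-s$ of them, and bound all other factors by $2$. This contributes at most $C^p(\theta p)^{(p-s)/2}$. Altogether,
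\[
\E\xi^p\le\sum_{s=0}^pC^p\,p^{(p-s)/2}p^s\,\theta^{s/2}(\theta p)^{(p-s)/2}\le(C'\sqrt\theta\,p)^p.
\]
Thus $\E\exp(c|\zeta|/\sqrt\theta)\le2$. Columns are independent, so
\begin{equation}\label{eq:zetatail}
\Pp\Big(\frac1n\sum_\nu|\zeta_\nu|>t\Big)\le2^ne^{-cnt/\sqrt\theta}.
\end{equation}

There are at most $e^{Cn\log r}$ systems. In each system, group the rows that can support $y$ by the sets containing them. There are at most $M=(2r+1)^{\log r}$ groups, and $h_{i\nu}$ is constant in $i$ on each group. Apply Cauchy--Schwarz to each group separately. On $\{\|A\|_{\rm op}\le C_0\}$ this shows that $n^{-1}\sum_\nu|\zeta_\nu|$ is $CM$-Lipschitz in $(y,v)$ for the supremum norm. A grid of mesh $\sqrt\theta/M$ therefore suffices, with $y$ rounded toward zero. It has at most $e^{Cn\log^2r}$ points.

By \eqref{eq:zetatail} and a union bound, the claim fails on $\{\|A\|_{\rm op}\le C_0\}$ with $\Pp$-probability at most $e^{-n}$. Finally, $e^{d_0-n}\to0$.
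\end{proof}

\subsection{The two Gaussian fields}

\paragraph{The field on the rows.} For each $j$, apply Lemma~\ref{lem:fresh} with $F=0$, $u'_a=0$ and no old vectors. Call its scale $r_1$. Define
\[
b_j=A_a(u_j-P_{V_a}u_j)\quad\text{on each atom }a,\qquad b_j=0\quad\text{elsewhere}.
\]
The entry $(b_j)_i$ is a function of $(T_j,\omega,G_I,G_{N_j^{r_1}(i)})$. In particular $b_j$ is old at all later epochs.

Let a new advice give the coordinates of all the vectors $P_{V_a}u_j$, each to accuracy $\eta$. By Lemma~\ref{lem:fresh}(a) this takes $o(n)$ bits. Multiplying the rounded vectors by the matrices $A_a$ gives an old vector $y_j$, zero off the atoms. Its squared error is at most $C4^{r_1}\eta^2\to0$. For $j=0$ we have $y_0=0$. Thus
\begin{equation}\label{eq:dec}
Au_j\approx y_j+b_j\quad\text{on the union of the atoms},\qquad
\|b_j\|^2\approx\|u_j\|^2\,\frac{m-\#E_j}n.
\end{equation}
The second relation follows from \eqref{eq:T2} and Lemma~\ref{lem:fresh}(c). For $j\ge1$, the vector $O_j=Ax_{j-1}+y_j$ is old at epoch $j$. Also $O_0=0$.

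For a bounded Lipschitz $F$ and a tuple $w$ of old vectors, define
\begin{equation}\label{eq:Y}
Y_i=\one_{\{i\notin E_j\}}\big[F((b_j)_i,w_i)-\bar F(\|u_j\|,w_i)\big].
\end{equation}
Let $e_l$ be the indicator vector of $E_l$. A \emph{test vector of epoch $j$} is a vector \eqref{eq:Y} with $w=(b_l,e_l)_{l<j}$. In epoch $0$ we also allow a multiple of $\one$ to be added. Test vectors are bounded, have the same form of dependence as $b_j$, and are old at later epochs.

\paragraph{The field on the columns.} For a test vector $Y$ of epoch $j$, put
\[
W[Y]=A^TY-\Pi_jA^TY.
\]

\begin{proposition}\label{prop:fields}
\begin{itemize}
\item[(a)] Every vector \eqref{eq:Y} satisfies $\ip Y\one\approx0$, and $\ip Y{w'}\approx0$ for every $w'$ of bounded norm that is old at epoch $j$.
\item[(b)] Let $Y$ be a test vector of epoch $j$, let $v$ be a linear combination of test vectors of epochs at most $j$, and let $p\in\cP_j$. With functions applied coordinatewise,
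\begin{equation}\label{eq:stein}
\ip{W[Y]}{\cos(A^Tv+p)}\approx-\ip Yv\,\ip\one{\sin(A^Tv+p)}.
\end{equation}
\end{itemize}
\end{proposition}

\begin{proof}
Put $\varphi=\cos(A^Tv+p)$. We apply Lemma~\ref{lem:fresh} a second time. Add $y_j$ and $w'$ to the old tuple; the function $F$ ignores them. Choose an advice that also serves for $v$, $p$ and $\Pi_j\varphi$. Let $I$ contain the $o(n)$ rows outside $E_j$ that the first application left uncovered. Only now choose the scale $r$, smaller than all scales used so far. For each new atom put
\[
\varphi_a=\cos\big(A^T(v\one_{N(a)^c})+p\big),\qquad u'_a=\varphi_a-\Pi_j\varphi.
\]
For part (a) alone, take $u'_a=0$ instead.

If $i\notin N(a)$, then the neighborhoods on which $v_i$ depends are disjoint from $a$. Also $I\cap a=\emptyset$. So $u'_a$ is a function of $(T_j,\omega,G_{a^c})$, as the lemma requires.

Let $b^*$ and $Y^*$ be the concatenations of the resulting $b^a$ and $Y^a$, extended by zero. On the new atoms, \eqref{eq:dec} shows that $b_j-b^*$ is within $o(1)$ of the vector with blocks $A_aP_{V_a}u_j-y_j$. These blocks lie in the respective spaces $\Lambda$. By \eqref{eq:T1} and Cauchy--Schwarz, $\ip{b^*}{b_j-b^*}\approx0$. By \eqref{eq:T2}, Lemma~\ref{lem:fresh}(c) and \eqref{eq:dec}, $\|b^*\|\approx\|b_j\|$. Therefore $b^*\approx b_j$, and so $Y^*\approx Y$. Part (a) now follows from \eqref{eq:T1}.

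For part (b), note first that \eqref{eq:perp} gives
\[
\ip{W[Y]}\varphi\approx\ip{A^TY}{\varphi-\Pi_j\varphi}\approx\ip{Y^*}{A(\varphi-\Pi_j\varphi)}.
\]
The last expression equals
\begin{equation}\label{eq:split}
\frac1n\sum_aY^a\cdot A_a(\varphi-\varphi_a)+\frac1n\sum_aY^a\cdot b'^a+\frac1n\sum_aY^a\cdot A_aP_{V_a}u'_a.
\end{equation}

In the third sum, $A_aP_{V_a}u'_a$ lies in $\Lambda$ and has Euclidean norm at most $C\sqrt n$. By \eqref{eq:T1}, that sum is at most $C\eta\sum_a\sqrt{\#a/n}\le C\eta\,2^r\to0$ in absolute value.

For the second sum, observe that $\|\varphi-\varphi_a\|\le C_0\|v\one_{N(a)}\|\le C\sqrt\theta$. Using Lemma~\ref{lem:fresh}(c), we get, uniformly in $a$,
\[
\ip{u_j-P_{V_a}u_j}{u'_a}\approx\ip{u_j}{\varphi-\Pi_j\varphi}\approx0.
\]
The last step holds because $u_j\in\cP_j$. So the second sum tends to zero by \eqref{eq:T3}.

In the notation of Lemma~\ref{lem:cavity}, with $y=Y^*$, the first sum is exactly
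\[
\mathrm{Re}\,\frac1n\sum_\nu e^{\ii(A^Tv+p)_\nu}\big(\zeta_\nu+\ii\ip{Y^*}v\big).
\]
That lemma holds equally with any fixed bound on the entries of $y,v$ in place of $1$. It shows that the $\zeta_\nu$ are negligible, and \eqref{eq:stein} follows.

Finally, suppose $j=0$ and a multiple of $\one$ is added to $Y$. Add it to each $Y^a$. The third sum in \eqref{eq:split} vanishes because $V_a=0$. The extra term in the second sum is negligible by \eqref{eq:T1}. The treatment of the first sum is unchanged.
\end{proof}

One more relation connects the two sides. Let $Y$ be a test vector of epoch $j$. It is bounded and vanishes on $E_j$. By \eqref{eq:dec} and Proposition~\ref{prop:fields}(a),
\[
\ip Y{Ax_j}\approx\ip Y{O_j+b_j}\approx\ip Y{b_j}.
\]
By \eqref{eq:perp}, $\ip{A^TY}{x-x_j}\approx\ip{W[Y]}x$. Hence
\begin{equation}\label{eq:link}
\ip{W[Y]}x\approx\ip Y{Ax-b_j}.
\end{equation}

\subsection{From a program to a scheme}

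\paragraph{Passing to scalar laws.} For each number of arguments, fix a countable rational vector space of bounded Lipschitz functions whose uniform closure contains all continuous functions of compact support. Use only $F$ from these spaces, and only rational coefficients. Choose the representatives $W[Y]$ linearly in $Y$.

We now have countably many vectors and relations. For each $n$, pick one outcome $G$ in the event defining $\Q$, so that all the relations hold in the limit and each vector has bounded norm. This is possible by a diagonal argument and Markov's inequality. The joint empirical laws of the coordinates are tight, so they converge along the ultrafilter. Inner products converge too whenever one factor has bounded entries.

We keep the same letters for the limiting scalar variables, except that $X$ stands for $x$ and $Z$ for $Ax$. An inner product of vectors in $\R^m$ becomes $\alpha$ times an expectation. Put $\sigma_j^2=\E u_j^2$. By \eqref{eq:perp} the $u_j$ are pairwise orthogonal, and they sum to $X\in\{\pm1\}$. Furthermore,
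\[
\E\ell(Z)\le L_*,\qquad\Pp(e_j=1)\le k/J.
\]

\paragraph{The row variables.} We have $b_j=0$ on $\{e_j=1\}$. Proposition~\ref{prop:fields}(a), with $w=(O_j,(b_l,e_l)_{l<j})$, gives the following:
\begin{equation}\label{eq:rowlaw}
\text{on }\{e_j=0\},\quad b_j\sim N(0,\sigma_j^2)\text{ is independent of }O_j\text{ and }(b_l,e_l)_{l<j}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Here $L_*=0$, so $|Z|\le\kappa$ almost surely. Let $j$ be the last index with $\sigma_j>0$. Then $\|x-x_j\|\to0$ along the chosen outcomes. By \eqref{eq:dec}, $Z=O_j+b_j$ on $\{e_j=0\}$. This event has positive probability because $J>k$. By \eqref{eq:rowlaw}, $Z$ is unbounded on it, a contradiction.
\end{proof}

\paragraph{The column variables.} Let $Y$ be a test variable of epoch $j$, and write $W=W[Y]$. Let $\xi$ be a rational linear combination of $1,x_0,\dots,x_j$ and variables $W[Y']$ from earlier epochs.

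For rational $t$, the vector corresponding to $\xi+tW$ has the form $A^Tv+p$ with $p\in\cP_j$. Proposition~\ref{prop:fields}(a) gives $\ip Yv\to t\alpha\E Y^2$. Use \eqref{eq:stein}, vary the constant term in $\xi$, and extend by continuity. We obtain, for all real $t$,
\[
\E\big[We^{\ii(\xi+tW)}\big]=\ii\,t\,\alpha\,\E Y^2\;\E e^{\ii(\xi+tW)}.
\]
This is a differential equation in $t$ for the characteristic function. Its solution is
\[
\E e^{\ii(\xi+tW)}=e^{-t^2\alpha\E Y^2/2}\,\E e^{\ii\xi}.
\]
So $W[Y]\sim N(0,\alpha\E Y^2)$, and it is independent of $x_0,\dots,x_j$ and all earlier fields. By \eqref{eq:link},
\begin{equation}\label{eq:link2}
\E\big[XW[Y]\big]=\alpha\,\E\big[Y(Z-b_j)\big].
\end{equation}
The map $Y\mapsto W[Y]$ is linear and multiplies norms by $\sqrt\alpha$. It therefore extends, with all these properties, to the $L^2$ closure of the test variables of epoch $j$.

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
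Let $\cG_j$ be generated by $(b_l,e_l)_{l\le j}$, and let $\cG_j^-$ be generated by $\cG_{j-1}$ and $e_j$. Put
\[
\tilde Y_0=\E[Z\mid\cG_0]-b_0,\qquad
\tilde Y_j=\E[Z\mid\cG_j]-\E[Z\mid\cG_j^-]-b_j\quad(j\ge1).
\]
For $j\ge1$, $\tilde Y_j$ vanishes on $\{e_j=1\}$ and has mean zero given $\cG_j^-$. By \eqref{eq:rowlaw}, each $\tilde Y_j$ lies in the closure of the test variables of its epoch. Define $W_j=W[\tilde Y_j]$. Since $\E[\tilde Y_j(Z-b_j)]=\E\tilde Y_j^2$, relation \eqref{eq:link2} gives
\[
\E[XW_j]=\alpha\E\tilde Y_j^2=\E W_j^2.
\]
So (S2) holds.

It remains to remove the indicators $e_j$. Let $\gamma_j$ be new independent standard normals, and set $B_j=b_j+e_j\sigma_j\gamma_j$. By \eqref{eq:rowlaw}, $B_j\sim N(0,\sigma_j^2)$ is independent of $\cG_j^-$ and $\gamma_0,\dots,\gamma_{j-1}$. So (S1) holds. Write $B_{\le j}=(B_0,\dots,B_j)$, and put
\[
Y_j=\E[\tilde Y_j\mid B_{\le j}],\qquad R_j=\E[e_jB_j\mid B_{\le j}].
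\]
For $j\ge1$, both have mean zero given $B_{\le j-1}$. Also $\E Y_j^2\le\E\tilde Y_j^2$. So (S3) holds, and we have a scheme.

Let $H$ be a square-integrable function of $B_{\le j}$. If $j\ge1$, assume it has mean zero given $B_{\le j-1}$; it is then orthogonal to $\cG_j^-$. In either case,
\[
\E[HZ]=\E\big[H(\tilde Y_j+b_j)\big]=\E\big[H(Y_j+B_j-R_j)\big].
\]
This identifies the martingale differences of $\E[Z\mid B_{\le j}]$, and so
\[
\E[Z\mid B_{\le J}]=\sum_j(B_j+Y_j)-\sum_jR_j.
\]
The $R_j$ are orthogonal, and $\E R_j^2\le\sigma_j^2k/J$. By convexity and the Lipschitz bound,
\[
\cE_\ell(\alpha)\le\E\ell\Big(\sum_j(B_j+Y_j)\Big)\le\E\ell(Z)+\sqrt{k/J}\le L_*+\sqrt{k/J}.
\]
For $J>k/\varepsilon^2$ this contradicts $L_*=\cE_\ell(\alpha)-\varepsilon$.
\end{proof}

\section{A matching algorithm}\label{sec:alg}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Take a scheme whose value is below $\cE_\ell(\alpha)+\varepsilon/2$. We first make three adjustments.

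First, we may assume equality in (S3). Using independent randomness, split $W_j$ into two independent Gaussians, the first with variance $\alpha\E Y_j^2$, and keep the first. Condition (S2) is preserved.

Second, by (S2) we can realize $u_j$ as a function of $W_0,\dots,W_{j-1}$ and a Gaussian seed vector $U$ independent of all the $W_l$. To do so, sample the $u_j$ successively from their conditional laws.

Third, approximate the functions $u_j$ and $Y_j$ in $L^2$ by Lipschitz functions. Apply Gram--Schmidt in increasing order of $j$, and restore the original norms. This keeps orthogonality and the allowed arguments. It changes $\sum_ju_j$, $\sum_jY_j$ and each $\E[u_jW_l]$ arbitrarily little.

Give each weight an independent seed. With functions applied coordinatewise, and terms with zero denominator omitted, iterate for $j=0,\dots,J$:
\begin{align*}
\mathbf u_j&=u_j(\mathbf U,\mathbf w_0,\dots,\mathbf w_{j-1}),&
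\mathbf b_j&=A\mathbf u_j-\sum_{l<j}\frac{\E[u_jW_l]}{\E W_l^2}\,\mathbf y_l,\\
\mathbf y_j&=Y_j(\mathbf b_0,\dots,\mathbf b_j),&
\mathbf w_j&=A^T\mathbf y_j-\alpha\sum_{l\le j}\frac{\E[Y_jB_l]}{\E B_l^2}\,\mathbf u_l.
\end{align*}
This is an AMP iteration. By state evolution \cite{Bol,BM,JM}, the empirical laws of the coordinates of $(\mathbf U,\mathbf w_j)_j$ and $(\mathbf b_j)_j$ converge in probability, with second moments, to the laws of $(U,W_j)_j$ and $(B_j)_j$.

To check the coefficients, condition on the earlier products. As $\mathbf u_j$ is asymptotically orthogonal to the earlier $\mathbf u_l$, the vector $A\mathbf u_j$ is, up to $o(1)$, a fresh Gaussian vector of variance $\|\mathbf u_j\|^2$ plus
\[
\sum_{l<j}\mathbf y_l\,\frac{\ip{A^T\mathbf y_l}{\mathbf u_j}}{\|\mathbf y_l\|^2}.
\]
Here the numerators tend to $\E[u_jW_l]$ and the denominators to $\alpha\E Y_l^2=\E W_l^2$. The transposed step is the same.

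Summing over $j$, and using $\E[u_jW_l]=0$ for $j\le l$, we get
\[
A\sum_j\mathbf u_j=\sum_j\mathbf b_j+\sum_l\frac{\E[W_l\sum_ju_j]}{\E W_l^2}\,\mathbf y_l.
\]
By (S2), the last coefficients are arbitrarily close to $1$. The vector $\sum_j\mathbf u_j$ is arbitrarily close in $\|\cdot\|$ to its vector of signs, which we output. Since $\|A\|_{\rm op}\le C_0$ with high probability, the loss is then at most $\cE_\ell(\alpha)+\varepsilon$.

Each iteration takes one pass over the rows. Reading row $i$ gives the $i$-th entries of $\mathbf b_j$ and $\mathbf y_j$ and updates the running sum $A^T\mathbf y_j$. Only $O(n)$ numbers are stored. There are boundedly many Lipschitz steps, so $O(\log n)$ bits per number change the result by $o(1)$.
\end{proof}

\section{Algorithmic implications}

\subsection{Arbitrarily ordered $\mathbf c$-sequences}

We now connect schemes with the nested Gaussian averages of \cite{Sto}. Let $c$ be a positive step function on $[0,1]$, with no ordering imposed on its values, and let $f$ be bounded and Borel. Put $\Psi(1,z)=f(z)$. On each interval $(t,t']$ where $c$ is constant, define
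\[
\Psi(t,z)=\frac1c\log\E\exp\big(c\,\Psi(t',z+\sqrt{t'-t}\,\gamma)\big).
\]
For a scheme, write
\[
t_j=\sum_{l\le j}\E u_l^2,\qquad\mu_j=\E W_j^2,\qquad z=\sum_j(B_j+Y_j).
\]
If $t_j=1$, then $X=u_0+\dots+u_j$, so $\mu_j=0$ by (S2). We omit such indices from the sums below.

\begin{proposition}\label{prop:dual}
Put $\bar c(t)=\int_t^1c$. Every scheme satisfies
\[
\Psi(0,0)\ge\E f(z)-\frac1{2\alpha}\sum_j\frac{\mu_j}{\bar c(t_j)}.
\]
\end{proposition}

\begin{proof}
Realize the $B_j$ as the increments of a Brownian motion $B$ over the intervals $[t_{j-1},t_j]$, with $t_{-1}=0$. Apply the Bou\'e--Dupuis variational formula \cite{BD} on each interval where $c$ is constant. It gives, for every adapted square-integrable process $M$,
\[
\Psi(0,0)\ge\E\Big[f\Big(B(1)+\int_0^1cM\,dt\Big)-\frac12\int_0^1cM^2\,dt\Big].
\]
Take $M(t)=\sum_{j:\,t_j\le t}Y_j/\bar c(t_j)$. Then $\int cM=\sum_jY_j$. By orthogonality, $\E\int cM^2=\sum_j\E Y_j^2/\bar c(t_j)$. Now use (S3).
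\end{proof}

\subsection{The gap is nonzero}

The proof uses $c=2$ at low overlaps and $c=1$ at high overlaps. This is the unphysical ordering that first appears on the third lifting level of \cite{Sto}.

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
We start with two bounds valid for every scheme. Let $\mathcal F_j$ be generated by $u_0,\dots,u_j,W_0,\dots,W_{j-1}$, and put $x_j=u_0+\dots+u_j$.

By (S2), $W_j$ is independent of $\mathcal F_j$, and its squared correlation with $X-x_j$ is $\mu_j/(1-t_j)$. Since $W_j$ is Gaussian, its mutual information with $X$ given $\mathcal F_j$ is at least $-\frac12\log\big(1-\mu_j/(1-t_j)\big)$. The entropy of $X$ is at most $\log2$, so the chain rule gives
\begin{equation}\label{eq:ent}
\sum_j\frac{\mu_j}{2(1-t_j)}\le\log2.
\end{equation}

Next, for $s\in(0,1]$, let $j$ be the first index with $t_j\ge1-s$. Put $X'=\E[X\mid\mathcal F_j]$, $W'=\sum_{l\ge j}W_l$ and $\mu=\sum_{l\ge j}\mu_l$. As $X$ is a sign,
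\[
\E|X-X'|=\E(X-X')^2\le\E(X-x_j)^2\le s.
\]
The variable $W'\sim N(0,\mu)$ is independent of $\mathcal F_j$. H\"older's inequality with exponents $8/7$ and $8$ gives $\mu=\E[(X-X')W']\le Cs^{7/8}\sqrt\mu$. Hence
\begin{equation}\label{eq:tail}
\sum_{l:\,t_l\ge1-s}\mu_l\le Cs^{7/4}.
\end{equation}

Fix a small $s$, and let $c=2$ on $[0,1-s]$ and $c=1$ on $(1-s,1]$. Then $\bar c(t)=2(1-t)-\min(s,1-t)$, and therefore
\[
\frac1{\bar c(t)}\le\frac1{2(1-t)}+\frac{\min(s,1-t)}{2(1-t)^2}.
\]
Use \eqref{eq:ent} for the first term. For the second, use \eqref{eq:tail} on dyadic ranges of $1-t$. We obtain $\sum_j\mu_j/\bar c(t_j)\le\log2+Cs^{3/4}$.

Suppose $\cE_{\ell_\kappa}(\alpha)=0$. Apply Proposition~\ref{prop:dual} with $f=-\lambda\min(\ell_\kappa,1)$. Let the value of the scheme tend to zero, and then let $\lambda\to\infty$. In this limit $\Psi(0,0)\to\frac12\log P_2(s)$. Here $P_2(s)$ is the probability that two standard normals with correlation $1-s$ both lie in $[-\kappa,\kappa]$.

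Put $P_1=\Pp(|\gamma|\le\kappa)$. With probability of order $\sqrt s$, the first normal is inside the interval and the second is outside. So $P_2(s)\le P_1e^{-c_\kappa\sqrt s}$ for some $c_\kappa>0$. It follows that
\[
\alpha\le\frac{\log2+Cs^{3/4}}{-\log P_1+c_\kappa\sqrt s}.
\]
For small $s$ the right side is strictly less than \eqref{eq:ac}. Thus $\hat\alpha(\kappa)<\alpha_c(\kappa)$.

For positivity we use a scheme modeled on multiscale majority \cite{KR,ALS2}. Take a partition into events $H_0,\dots,H_J$, independent of the $W_j$, with $\Pp(H_j)=2^{-j-1}$ for $j<J$. Put $u_0=\one_{H_0}$ and $u_j=\one_{H_j}\mathrm{sign}(W_{j-1})$ for $j\ge1$. The $W_j$ are independent, with $\E W_{j-1}^2=\frac2\pi\Pp(H_j)^2$ and $W_J=0$. Then (S1) and (S2) hold.

Consider the stationary diffusion on $(-\kappa,\kappa)$ given by
\[
dZ=dB-\frac\pi{2\kappa}\tan\Big(\frac{\pi Z}{2\kappa}\Big)dt.
\]
Its density is proportional to $\cos^2(\pi z/2\kappa)$, so its drift is square integrable. A half-line version of this example is used in \cite{ZS}. Let $B_j$ be the increments of $B$ as in Proposition~\ref{prop:dual}. Let $Y_j$ be the martingale differences of $\E[Z(1)-B(1)\mid B_{\le j}]$, with $Y_0$ its initial value.

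Only the drift after time $t_{j-1}$ contributes to $Y_j$ for $j\ge1$. Hence $\E Y_j^2\le C4^{-j}$ for all $j$, with $C$ depending only on $\kappa$. Also $\sum_j(B_j+Y_j)=\E[Z(1)\mid B_{\le J}]\in[-\kappa,\kappa]$. Replace $Y_J$ by zero. Then (S3) holds for a small $\alpha>0$ independent of $J$, and the value is $O(2^{-J})$. Thus $\hat\alpha(\kappa)>0$.
\end{proof}

\subsection{Consequences}

\paragraph{Restarts.} The probability in Theorem~\ref{thm:main}(ii) is exponentially small. So the bound also holds, with high probability, for the best of $e^{\delta n/2}$ runs on the same matrix. In particular it applies to finite-precision CLuP-SBP \cite{Sto} with any fixed number of gradient steps per run. The barrier function, the tuning of its parameters during a run, and the final rounding may all be arbitrary.

\paragraph{Lipschitz algorithms.} The iteration of Section~\ref{sec:alg}, before rounding, is Lipschitz with a dimension-free constant on a high-probability set. Conversely, by \cite[Theorems 1.13 and 5.1]{HSS}, every empirical law of $Ax$ attainable by Lipschitz algorithms can be approximated by AMP with a bounded number of iterations, and such an iteration is a program of linear length and space $O(n\log n)$. So $\cE_\ell(\alpha)$ is also the optimal loss of the Lipschitz algorithms of \cite{HSS}. Theorem~\ref{thm:main} then says that, for programs of linear length and space $o(n^2)$, giving up stability gains nothing. None of our theorems relies on this comparison.

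\section{Conclusion}

We determined the best convex loss that a program of linear length and subquadratic space can approach on the Gaussian binary perceptron when it has unrestricted access to whole patterns. For the SBP this gives an exact threshold for approximate feasibility, strictly below satisfiability at every margin. It proves, for this model of computation, the prediction of \cite{Sto} that a nonzero gap is governed by a decoupled scalar problem.

Several questions remain: (\textbf{\emph{i}}) we have not shown that the particular stationary values tabulated in \cite{Sto} converge to $\hat\alpha(\kappa)$; (\textbf{\emph{ii}}) our proof gives no explicit superlinear length, which by Theorem~\ref{thm:exact} is what a threshold for exact solutions would require; and (\textbf{\emph{iii}}) programs that are charged per entry of $G$, rather than per pattern, are not covered.

\end{document}
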